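\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Robustness Verification of Tree Ensembles without Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the complexity of exact robustness verification for tree ensembles. The main theorem of Chen, Zhang, Si, Li, Boning and Hsieh (2019) states that $K$ trees with at most $n$ leaves each, on $d$ features, can be verified in $\min\{O(n^K),O((2Kn)^d)\}$ time. Their proof translates the problem into a clique problem and invokes a result on graphs of bounded boxicity. We give a short, self-contained proof that derives both bounds from a depth-first search of a single tree. Applied to the trees stacked into one, the search gives $O(n^K)$. Applied along the lines of a grid and followed by a running sum, it gives $O((Kn)^d)$. The constants are absolute and no polynomial factor is suppressed. When $d=1$ the second bound needs the thresholds in sorted order, and we show that for arbitrary real thresholds this is unavoidable.
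\end{abstract}

\section{Introduction}

A classifier is robust at an input if no small perturbation of that input changes the predicted label. For random forests and boosted trees, deciding whether such a perturbation exists is NP-complete~\cite{kantchelian}. Chen et al.~\cite[Theorem~1]{chen} identified two tractable regimes, few trees and few features, through the running time bound
\begin{equation}
\min\{O(n^K),\ O((2Kn)^d)\}. \label{eq:source}
\end{equation}
Their argument forms the intersection graph of the leaf boxes, proves a Helly property for boxes, and deduces that feasible tuples of leaves correspond to $K$-cliques. It then counts cliques. For the second term, both the count and the algorithm that finds the heaviest clique are delegated to the literature on boxicity~\cite{chandran}. This suggests two questions:
\begin{itemize}
\item Can \eqref{eq:source} be proved directly on the trees, with no graph and no outside result?
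\item Can so direct a proof account for the whole running time, including the cost of finding and evaluating each candidate?
\end{itemize}

The answer to both is yes. First, we recall how a depth-first search splits a box among the leaves of one tree in linear time. Then we use that search twice: on one tree with $n^K$ leaves, and on each of the $K$ trees along each of $(Kn)^{d-1}$ lines. This proves \eqref{eq:source} with a factor $2^d$ to spare. Finally, we note that the same two procedures return the exact minimal adversarial perturbation without a binary search. The complete proof is in Sections~\ref{sec:single} and~\ref{sec:ensemble}.

\section{Background and Related Work}

\paragraph{Adversarial Robustness}
An internal node $i$ of a decision tree sends $z\in\R^d$ to its left child if $z_{t_i}\le\eta_i$, and to its right child otherwise. The tree outputs the real value stored at the leaf that $z$ reaches. An ensemble is a sum $F=T_1+\dots+T_K$ of trees with at most $n$ leaves each, and it classifies by the sign of $F$. As in~\cite{chen}, let $x$ be an input with label $-1$. The \textbf{verification problem} is to decide whether
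\begin{equation}
\max_{z\in Q}F(z)>0, \qquad\text{where } Q=\{z:\|z-x\|_\infty\le\epsilon\}. \label{eq:verify}
\end{equation}
We compute this maximum for every closed box $Q=\prod_{t=1}^d[a_t,b_t]$. Negating the leaf values handles the label $+1$.

Comparisons, additions, subtractions and array accesses have unit cost. We assume $n\ge2$, since otherwise $F$ is constant and there is nothing to verify. Thus $Kn\le n^K$. Fewer than $Kn$ features are ever tested, so by dropping surplus untested features we may also assume $d\le Kn$.

\paragraph{Exact Methods for Tree-based Models}
The devices used below are known individually. The search in Lemma~\ref{lem:dfs} is the one Chen et al.~\cite{chen} use for a single tree before turning to graphs for ensembles, and we prove it again here. Stacking an ensemble into one tree is folklore. It is written out by Ordyniak et al.~\cite{ordyniak}, and the verifier of T\"ornblom and Nadjm-Tehrani~\cite{tornblom} explores the stacked tree implicitly. The grid of thresholds appears in~\cite{kantchelian,vidal}.

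The closest precedent for Lemma~\ref{lem:lines} is the symbolic prediction of Kantchelian et al.~\cite{kantchelian}. It collects leaf intervals along the axis-parallel lines through one point, as a step in a heuristic attack. Wettenstein et al.~\cite{wettenstein} sweep such lines to compute feature importances. The time bounds in these two works exceed the model size by a logarithmic factor and by the tree depth, respectively. We use a textbook difference array to make each line cost linear time.

Maximizing a weighted sum of boxes is also a classical geometric problem, for which sweeping is standard and more elaborate methods give a smaller exponent when $d$ is constant~\cite{chan}. Our contribution is a proof of~\eqref{eq:source} from the elementary devices alone.

\section{Proposed Algorithm}

We begin with one tree and then reduce the ensemble to that case in two ways.

\subsection{Splitting a Box by a Single Tree in Linear Time}
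\label{sec:single}

A \emph{box} is a product of $d$ nonempty intervals, stored as an array. Each endpoint may be open or closed, and an interval may be a single point.

\begin{lemma}\label{lem:dfs}
Given a tree with $N$ leaves and an array holding a box $B$, one can visit in $O(N)$ time exactly the leaves reached by points of $B$. During the visit to a leaf, the array holds the set of points of $B$ that reach it. At the end the array holds $B$ again.
\end{lemma}

\begin{proof}
Search depth first, keeping in the array the set of points of $B$ that reach the current node. To pass from node $i$ to its left or right child, intersect entry $t_i$ with $(-\infty,\eta_i]$ or $(\eta_i,\infty)$, respectively. The other entries are unchanged and nonempty, so the child is reached if and only if this entry is nonempty. Descend in that case, and then restore the entry in either case. Each of the $2N-1$ nodes costs $O(1)$.
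\end{proof}

\subsection{Verifying Tree Ensembles by Stacking and by Line Scans}
\label{sec:ensemble}

When there are few trees, we turn the ensemble into a single tree.

\begin{lemma}\label{lem:stack}
The maximum of $F$ on $Q$ can be computed in $O(n^K)$ time.
\end{lemma}

\begin{proof}
Start with $T_1$. For $k=2,\dots,K$, replace every current leaf, of value $v$ say, by a copy of $T_k$ with $v$ added to all its leaf values. After step $k$ the tree computes $T_1+\dots+T_k$ and has at most $n^k$ leaves, so the construction takes $O(n+n^2+\dots+n^K)=O(n^K)$ time. Apply Lemma~\ref{lem:dfs} to the final tree and $Q$, and return the largest leaf value visited.
\end{proof}

When there are few features, we work on one axis-parallel line at a time. There each leaf occupies an interval, and its contribution to $F$ is described by two jumps.

\begin{lemma}\label{lem:lines}
Once the thresholds on feature $d$ are sorted, the maximum of $F$ on $Q$ can be computed in $O((Kn)^d)$ time.
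\end{lemma}

\begin{proof}
Let $G_t$ consist of $b_t$ and the thresholds on feature $t$ that lie in $[a_t,b_t]$. Then $|G_t|\le K(n-1)+1\le Kn$. Rounding each coordinate of $z\in Q$ up to the least element of $G_t$ that is at least $z_t$ never takes it past a threshold, so it changes no test. Hence it suffices to evaluate $F$ on the grid $G_1\times\dots\times G_d\subseteq Q$.

Write $G_d=\{g_1<\dots<g_s\}$. In one pass through the sorted thresholds, rename $g_j$ as $j$ and replace each threshold $\eta$ on feature $d$ by $\#\{j:g_j\le\eta\}$. This changes no test on the grid.

Fix $u\in G_1\times\dots\times G_{d-1}$, and apply Lemma~\ref{lem:dfs} to each of the $K$ trees and the box $\{u\}\times(0,s]$. Each visited leaf gives a value $v$ and a segment $\{u\}\times(l,r]$ with integers $0\le l<r\le s$. Starting from a zero array $D[0],\dots,D[s]$, add $v$ to $D[l]$ and subtract $v$ from $D[r]$ for every such leaf. Then, for $j=1,\dots,s$,
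\begin{equation}
F(u,j)=\sum_{\text{visited leaves}}v\,\bigl(\one[l<j]-\one[r<j]\bigr)=D[0]+\dots+D[j-1]. \label{eq:prefix}
\end{equation}
One running sum therefore gives all grid values on this line. The line costs $O(d+Kn+s)=O(Kn)$ in total, and there are at most $(Kn)^{d-1}$ lines.
\end{proof}

Algorithm~\ref{alg:lines} summarizes this procedure. Together, the two lemmas give the theorem of Chen et al.

\begin{theorem}\label{thm:main}
For an ensemble of $K$ trees with at most $n$ leaves each on $d$ features, the verification problem~\eqref{eq:verify} can be solved exactly in
\[
O\bigl(\min\{n^K,\ (Kn)^d\}\bigr)
\]
time, with an absolute constant, and hence within the bound~\eqref{eq:source}. For $d=1$ only, the second term assumes that the thresholds are available in sorted order.
\end{theorem}

\begin{proof}
For $d\ge2$, sorting the fewer than $Kn$ thresholds costs $O((Kn)^2)$, which is within $O((Kn)^d)$. Run the procedures of Lemmas~\ref{lem:stack} and~\ref{lem:lines} in alternating steps, counting the sort as part of the second, and stop when either finishes.
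\end{proof}

\begin{algorithm}[t]
\caption{Maximizing a tree ensemble on a box by line scans}\label{alg:lines}
\KwIn{trees $T_1,\dots,T_K$ and a closed box $Q$}
form $G_1,\dots,G_d$, and rename feature $d$ so that $G_d=\{1,\dots,s\}$\;
$v^*\leftarrow-\infty$\;
\For{$u\in G_1\times\dots\times G_{d-1}$}{
  $D[0],\dots,D[s]\leftarrow0$;\quad $\sigma\leftarrow0$\;
  \For{each tree, and each leaf that Lemma~\ref{lem:dfs} visits for the box $\{u\}\times(0,s]$}{
    let $v$ be the leaf value and $(l,r]$ the last entry of the box array\;
    $D[l]\leftarrow D[l]+v$;\quad $D[r]\leftarrow D[r]-v$\;
  }
  \For{$j\leftarrow1,\dots,s$}{
    $\sigma\leftarrow\sigma+D[j-1]$;\quad $v^*\leftarrow\max\{v^*,\sigma\}$\;
  }
}
\Return $v^*$\;
\end{algorithm}

\paragraph{The case of one feature}
The statement in~\cite{chen} does not name a model of computation or mention sorting. If thresholds are fixed-width integers or floating-point numbers, radix sort takes $O(Kn)$ time, and Theorem~\ref{thm:main} holds with no proviso. For arbitrary real thresholds, one sort per model serves all queries. Its cost cannot be avoided, by the following result, proved in Appendix~\ref{sec:lower}.

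\begin{proposition}\label{prop:lower}
For $d=1$ and $n=2$, an algebraic computation tree that decides~\eqref{eq:verify} from unsorted real thresholds has depth $\Omega(K\log K)$.
\end{proposition}

Since \eqref{eq:source} is $O(K)$ for these parameters, the original statement needs the same proviso in this model.

\paragraph{Why counting candidates is not enough}
If polynomial factors are ignored, the proof of Lemma~\ref{lem:lines} can stop after its first paragraph. That is the familiar grid argument, but it does not give the stated time. Fix $d$ and take $K$ two-leaf trees with distinct thresholds in the interior of $Q$, assigned to the features cyclically. The first $k$ trees cut $Q$ into at least $(k/d)^d$ cells. Evaluating every tree at every grid point thus costs $\Omega(K^{d+1})$. So does listing the feasible leaf tuples of the first $k$ trees for every $k$, as in \cite[Algorithm~1]{chen} or a complete run of the search in~\cite{tornblom}. The bound~\eqref{eq:source} is $O(K^d)$ here, and identity~\eqref{eq:prefix} removes the extra factor.

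\subsection{Verification Beyond the Decision Problem}

\paragraph{The minimal adversarial perturbation}
The radius $r^*=\inf\{\|z-x\|_\infty:F(z)>0\}$ can be computed within the bounds of Theorem~\ref{thm:main}. We use the fact that the distance from $x$ to a box $\prod_t I_t$ is $\max_t\operatorname{dist}(x_t,I_t)$.

In Lemma~\ref{lem:stack}, start the search from $\R^d$ and carry this distance along. Each step shrinks one interval, so the new distance is the maximum of the old distance and one new term. Then $r^*$ is the least distance at a visited leaf of positive value.

In Lemma~\ref{lem:lines}, sort the thresholds on every feature and choose each $[a_t,b_t]$ to contain them in its interior. The thresholds cut $\R^d$ into boxes on which $F$ is constant, and each box contains exactly one grid point. Along a line only the last interval of this box changes, so each distance costs $O(1)$ after $O(d)$ work per line. Then $r^*$ is the least distance to a box whose grid point has positive value.

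\paragraph{Handling multiple classes}
As in~\cite{chen}, suppose each class has a score given by $K$ trees. The score of a rival class minus that of the correct class is a sum of $2K$ trees. Theorem~\ref{thm:main} applies to this sum, once for each rival class.

\begin{thebibliography}{10}
\small

\bibitem{benor}
M.~Ben-Or.
Lower bounds for algebraic computation trees.
In \emph{STOC}, pages 80--86, 1983.

\bibitem{chan}
T.~M. Chan.
Klee's measure problem made easy.
In \emph{FOCS}, 2013.

\bibitem{chandran}
L.~S. Chandran, M.~C. Francis, and N.~Sivadasan.
Geometric representation of graphs in low dimension using axis parallel boxes.
\emph{Algorithmica}, 56, 2010. arXiv:cs/0605013.

\bibitem{chen}
H.~Chen, H.~Zhang, S.~Si, Y.~Li, D.~Boning, and C.-J. Hsieh.
Robustness verification of tree-based models.
In \emph{NeurIPS}, 2019. arXiv:1906.03849.

\bibitem{kantchelian}
A.~Kantchelian, J.~D. Tygar, and A.~D. Joseph.
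Evasion and hardening of tree ensemble classifiers.
In \emph{ICML}, 2016. arXiv:1509.07892.

\bibitem{ordyniak}
S.~Ordyniak, G.~Paesani, M.~Rychlicki, and S.~Szeider.
Explaining decisions in ML models: a parameterized complexity analysis.
arXiv:2407.15780, 2024.

\bibitem{tornblom}
J.~T\"ornblom and S.~Nadjm-Tehrani.
Formal verification of input-output mappings of tree ensembles.
arXiv:1905.04194, 2019.

\bibitem{vidal}
T.~Vidal, T.~Pacheco, and M.~Schiffer.
Born-again tree ensembles.
arXiv:2003.11132, 2020.

\bibitem{wettenstein}
R.~Wettenstein, A.~Nadel, and U.~Boker.
TreeSweeper: expected permutation feature importance for decision tree ensembles.
arXiv:2612.14985, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:lower}}
\label{sec:lower}

This appendix is not used in the proof of Theorem~\ref{thm:main}. We apply Ben-Or's theorem~\cite{benor} in the standard way, by recognizing permutations. It states that an algebraic computation tree deciding membership in a set $W\subseteq\R^q$ with $M$ connected components has depth at least $c_1\log M-c_2q$, for absolute constants $c_1,c_2>0$.

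\begin{proof}
Let $q=\lfloor K/2\rfloor$. Given $\alpha\in\R^q$, check in $O(q)$ steps that all $\alpha_i\ge0$ and that $\sum_i\alpha_i=1+2+\dots+q$, and reject otherwise. Consider
\[
F(z)=-\tfrac12+\sum_{i=1}^q\one[z>\alpha_i]-\sum_{j=1}^q\one[z>j].
\]
This is a sum of $K$ trees with at most two leaves each: absorb the constant into one tree, and add a zero tree if $K$ is odd. We have $F(0)=-\frac12$. Run the verifier with $x=0$ and $\epsilon=q$, and accept if it finds that $F\le0$ on $[-q,q]$.

If $\alpha$ is a permutation of $(1,\dots,q)$, then $F\equiv-\frac12$ and we accept. Conversely, suppose we accept. For $j=1,\dots,q$, the inequality $F(j)\le0$ says that at most $j-1$ of the $\alpha_i$ are less than $j$. So the $j$-th smallest $\alpha_i$ is at least $j$, and the condition on the sum forces equality for every $j$.

The accepted set therefore consists of exactly $q!$ points. By Ben-Or's theorem, the verifier has depth at least $c_1\log q!-O(q)=\Omega(K\log K)$.
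\end{proof}

\end{document}
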